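# Singular Correlation Matrices and the Existence of Bayes Estimates Under the Rank-Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-likelihood permits Bayesian inference in a nonparanormal graphical model without a model for the transformations. A Gaussian likelihood rules out singular correlation matrices as soon as the sample size $n$ reaches the dimension $p$. We ask when the ranks do so. Suppose that the true correlation matrix has eigenvalues bounded away from zero and infinity, and that $(p\log n)/n$ tends to a non-integer $\alpha$. We show that, with probability tending to one and whatever the graph, the largest corank of a correlation matrix with positive rank-likelihood is exactly $\lfloor\alpha\rfloor$. The transition at $\alpha=1$ decides whether Bayes estimates exist. Below it, the inverse correlation matrix has finite posterior moments of any order $o(n)$ under every proper prior. Above it, no entry of that matrix has a posterior mean under the horseshoe prior on the Cholesky factor.

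## 1. Introduction

In a nonparanormal graphical model (Liu et al., 2009), the variables become jointly normal after unknown increasing transformations. The graph is given by the nonzero entries of the inverse correlation matrix $\Psi$ of the transformed variables. The rank-likelihood (Hoff, 2007) eliminates the transformations. Mulgrave and Ghosal (2018) combine it with a horseshoe prior on a Cholesky factor, estimate $\Psi$ by its posterior mean, and prove consistency in fixed dimension. Consistency is also studied by Murray et al. (2013), local asymptotic normality by Hoff et al. (2014), and contraction rates for directed graphs by Nazari and Arashi (2026).

These results concern neighborhoods of the truth. Whether the posterior mean exists depends instead on the likelihood near singular matrices, where one of the Cholesky regressions fits perfectly. Observed Gaussian data exclude a perfect fit whenever $p\le n$. Ranks leave every variable free to be transformed, and a perfect fit may then become possible. This raises the question that we study: how many exact linear relations among the variables are compatible with their ranks?

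The smallest matrix rank attainable by increasing transformations of the columns goes back to nonmetric factor analysis (Kruskal and Shepard, 1974) and is now called the monotone rank. Lienkaemper (2023) reviews it, gives deterministic lower bounds, and shows that it is hard to compute. A single relation is an exact fit of an additive isotonic model (Bacchetti, 1989; Fang and Meinshausen, 2012) whose directions are free. Sharp thresholds for exact fits of linear models are known for classification (Cover, 1965; Candès and Sur, 2020) and for paired comparisons (Zhang, 2026). To our knowledge, the monotone rank of a high-dimensional sample of dependent variables has not been determined.

We prove that if $(p\log n)/n\to\alpha$ and $\alpha$ is not an integer, then the monotone rank equals $p-\lfloor\alpha\rfloor$ with probability tending to one. The true correlation matrix is only required to be well conditioned, and all increasing transformations are allowed. It follows that the estimate of Mulgrave and Ghosal ceases to exist at $p\sim n/\log n$, where $p/n$ still tends to zero.

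The location of the thresholds is suggested by Amelunxen et al. (2014). A monotone cone in $\mathbb R^n$ has statistical dimension about $\log n$, and $k$ relations impose $kn$ equations. Their theory requires a uniformly rotated cone, and its extension by Oymak and Tropp (2018) requires a matrix with independent entries. Here the cones are positioned by dependent permutations, and the coefficients of the relations are unknown. We use the fact that nearly all of the statistical dimension lies in the tails of the variables, where Gaussian dependence disappears. The polynomial approximation method of Montanari and Saeed (2022) then handles approximate fits by bounded functions. Further arguments are needed to reach exact fits and unbounded functions.

Section 2 describes the model and the prior, and Section 3 develops a Gaussian approximation. Sections 4 and 5 treat the two sides of each threshold. Section 6 derives the consequences for the posterior, and Section 7 relates them to data analysis.

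## 2. Model and Prior

### 2.1. Rank-Likelihood at Singular Matrices

Let $n,p\ge2$. We observe $X_{ij}$, and for strictly increasing $H_1,\dots,H_p$ the matrix $\mathbf Y=(H_j(X_{ij}))$ has independent $\mathrm N_p(0,C_0)$ rows. Let $\mathbf R$ be the array of column ranks. Let $D_j\subset\mathbb R^n$ be the open cone of vectors ordered like the $j$th column, and put $D=D_1\times\dots\times D_p$. For any positive semidefinite $C$ with unit diagonal, the rank-likelihood is
$$L(C)=\Pr(Z\in D),\qquad Z\text{ having }n\text{ independent }\mathrm N_p(0,C)\text{ rows}.$$
Ties within a column have probability zero, so $L$ is continuous. Since $D$ is open, $L(C)>0$ if and only if some $Z\in D$ has all its rows in the range of $C$. Any $Z\in D$ can be scaled to have unit columns, and then $C=Z'Z$ has this property. Therefore
$$\Delta:=\max\{p-\operatorname{rank}C:\ L(C)>0\}=p-\min_{Z\in D}\operatorname{rank}Z .$$

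Both $p$ and $C_0$ may vary with $n$. Our asymptotic results assume that, for a constant $\Lambda\geq1$,
$$\Lambda^{-1}I\preceq C_0\preceq\Lambda I,\qquad (p\log n)/n\to\alpha\in[0,\infty].\tag{A}$$
Throughout, $k$ is a fixed positive integer, "w.h.p." means with probability tending to one, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The letter $K$ denotes constants that do not depend on $n$.

### 2.2. Prior on the Inverse Correlation Matrix

Mulgrave and Ghosal (2018) parameterize an unstandardized precision matrix $\Omega$ through the regressions
$$Y_d=\sum_{j>d}\beta_{jd}Y_j+\mathrm N(0,\sigma_d^2).$$
The lower triangular Cholesky factor of $\Omega$ has entries $l_{dd}=1/\sigma_d$ and $l_{jd}=-\beta_{jd}/\sigma_d$. Their horseshoe prior amounts to $l_{jd}=\lambda_d\zeta_{jd}$. Here $\lambda_d$ is standard half-Cauchy, $\zeta_{jd}$ is a scale mixture of centered normals, $\sigma_d^2$ is inverse gamma, and all are independent. With $\Sigma=\Omega^{-1}$, the entries of $\Psi=C^{-1}$ are $\psi_{jh}=(\Sigma_{jj}\Sigma_{hh})^{1/2}\Omega_{jh}$.

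They also mention the improper density $\sigma_d^{-2}$. For standardized variables $\prod_d\sigma_d^2=\det C$, so we consider its identifiable analogue $(\det C)^{-1}dC$ as well.

## 3. Gaussian Approximation

### 3.1. Gaussian Inequalities

Put $U_{ij}=\Phi(Y_{ij})$. Let $U_i$ be the $i$th row and $U=(U^1,\dots,U^p)$ an independent copy. Besides standard concentration inequalities, we use the following facts.

**(G1)** If $\xi$ is Gaussian with correlation matrix at most $\Lambda I$, then $\operatorname{Var}\sum_jf_j(\xi_j)\le\Lambda\sum_j\operatorname{Var}f_j(\xi_j)$. This follows from the Hermite expansion and the Schur product theorem; see Guo and Zhang (2022).

**(G2)** If $\phi_j\ge0$ is a function of $(U_{1j},\dots,U_{nj})$, then $\mathrm E\prod_j\phi_j\le\prod_j(\mathrm E\phi_j^\Lambda)^{1/\Lambda}$ (Chen et al., 2015, Theorem 1).

**(G3)** Let $\kappa=1/(2\Lambda)$. Write the Gaussian vector underlying $U$ as $\sqrt{1-\kappa}\,\mu+\sqrt\kappa\,e$, with $e$ standard normal and independent of $\mu$. The correlation matrix of $\mu$ is at most $2\Lambda I$. Given $\mu$, the $U^j$ are independent, and the law of $U^j$ depends only on $\mu_j$. Denote conditioning on $\mu$ by a subscript. For $f=f(U^j)$, the Hermite expansion and hypercontractivity (Nelson, 1973) give
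$$\mathrm E\operatorname{Var}_\mu f\ge\kappa\operatorname{Var}f,\qquad \|\mathrm E_\mu f\|_{L^2}\le\|f\|_{L^{2-\kappa}}\le\Pr(f\ne0)^{\kappa/4}\|f\|_{L^2}.$$

**(G4)** The statistical dimension of a closed convex cone is the expected squared norm of the projection of a standard normal vector onto it. It increases with the cone and is preserved by isometric embeddings. It equals $\sum_{l\le m}1/l$ for $\{y_1\ge\dots\ge y_m\}$, and half of this for $\{y_1\ge\dots\ge y_m\ge0\}$ (Amelunxen et al., 2014).

**(G5)** Let the matrices $\tilde A_j$, vectors $g_j,\xi_j$ and scalars $z_j$ have independent standard normal entries. Consider the processes
$$\sum_j\{w_j'\tilde A_j\theta_j+z_j\|w_j\|\|\theta_j\|\}\quad\text{and}\quad\sum_j\{\|\theta_j\|\langle g_j,w_j\rangle+\|w_j\|\langle\xi_j,\theta_j\rangle\},$$
where $w=(w_j)$ and $\theta=(\theta_j)$ range over compact sets. Add the same continuous function of $(w,\theta)$ to both. Then $\min_w\max_\theta$ of the first is stochastically at least that of the second, and likewise for $\min_\theta\max_w$. This is the inequality of Gordon (1985); see also Thrampoulidis et al. (2015). It applies because the difference of the covariances,
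$$\sum_j(\|w_j\|\|w_j^*\|-\langle w_j,w_j^*\rangle)(\|\theta_j\|\|\theta_j^*\|-\langle\theta_j,\theta_j^*\rangle),$$
is nonnegative and vanishes when $w=w^*$ or $\theta=\theta^*$.

### 3.2. Indicators of Tail Cells

A system of *cells* is a family of intervals $I_a\subset(0,1)$ of lengths $q_a$, $a=1,\dots,N$. Each is attached to a variable $j(a)$, and the cells of one variable are disjoint. Define $x\in\mathbb R^N$ by
$$x^a=(\mathbf 1\{U^{j(a)}\in I_a\}-q_a)/\sqrt{q_a}.$$
Let $x_i$ be its value at $U_i$, and let the $\tilde x_i$ be standard normal vectors, independent of each other and of the data. By (G1), $\operatorname{Cov}x\preceq\Lambda I$.

With independent random signs $\varepsilon_i$, symmetrization and contraction give
$$\mathrm E\sup_f\sum_i|f(U_i)|\le n\sup_f\mathrm E|f(U)|+4\,\mathrm E\sup_f\Big|\sum_i\varepsilon_if(U_i)\Big|\tag{1}$$
for a class of functions $f$. In particular,
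$$\mathrm E\sup_{\|\theta\|\le1}\sum_i|\langle\theta,x_i\rangle|\le n\sqrt\Lambda+4\sqrt{nN},\tag{2}$$
and the same bound holds for the $\tilde x_i$.

**Lemma 3.1.** *Fix $M<\infty$, a sequence $\delta_n\to0$ and a Lipschitz function $\ell:\mathbb R^k\times\mathbb R^l\to[0,1]$. Suppose that:*

1. *$N\le Mn$, and the cells of each variable have total length at most $\delta_n$;*
2. *$\mathcal T$ is a nonempty set of $N\times k$ matrices $T$ with $\|T\|\le M$ and rows satisfying $\|T_a\|\le\delta_n\sqrt{q_a}$;*
3. *$Q=c+\sum_j\{h_j(U^j)-\mathrm Eh_j\}\in\mathbb R^l$, where $\|c\|^2+\sum_j\mathrm E\|h_j\|^2\le M$ and $h_j$ vanishes on the cells of variable $j$.*

*Let $Q_i$ be the value of $Q$ at $U_i$. Then, uniformly over these choices,*
$$\mathrm E\inf_{T\in\mathcal T}\sum_i\ell(T'x_i,Q_i)-\mathrm E\inf_{T\in\mathcal T}\sum_i\ell(T'\tilde x_i,Q_i)=o(n).$$

*Proof.* Fix $r$ and take any $T_1,\dots,T_r\in\mathcal T$. A fixed linear combination of the coordinates of $T_1'x,\dots,T_r'x$ has the form $G=\sum_j(g_j-\mathrm Eg_j)$. Here $g_j$ is supported on the cells of variable $j$, $|g_j|=O(\delta_n)$, and $s^2=\sum_j\mathrm Eg_j^2=O(1)$. Its counterpart for $\tilde x$ is $\mathrm N(0,s^2)$.

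By (G3), $\sum_j\mathrm E(\mathrm E_\mu|g_j|)^2\to0$. By (G1), it follows that $\mathrm E_\mu G=o_P(1)$, and also that $\operatorname{Var}\sum_j\mathrm E_\mu g_j^2=O(\delta_n^2)$. Hence $\operatorname{Var}_\mu G=s^2+o_P(1)$, and Lindeberg's theorem gives $\mathrm E_\mu e^{\mathrm iG}=e^{-s^2/2}+o_P(1)$.

Fix $t\in\mathbb R^l$ and put $b_j=\langle t,h_j\rangle$. Since $g_jb_j=0$,
$$\big|\mathrm E_\mu e^{\mathrm i(g_j+b_j)}-\mathrm E_\mu e^{\mathrm ig_j}\,\mathrm E_\mu e^{\mathrm ib_j}\big|=|\mathrm E_\mu e^{\mathrm ig_j}-1|\,|\mathrm E_\mu e^{\mathrm ib_j}-1|\le\mathrm E_\mu|g_j|\,\mathrm E_\mu|b_j|.$$
The sum over $j$ has expectation $o(1)$ by Cauchy–Schwarz. Conditional independence now yields
$$\mathrm Ee^{\mathrm i(G+\langle t,Q\rangle)}=e^{-s^2/2}\,\mathrm Ee^{\mathrm i\langle t,Q\rangle}+o(1).$$
All the vectors involved are tight. Thus replacing $x$ by $\tilde x$ changes the expectation of a fixed bounded continuous function of $(T_1'x,\dots,T_r'x,Q)$ by $o(1)$. This is uniform, since it holds along every sequence of choices.

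By (2), passing to an $\eta$-net of $\mathcal T$ changes both expected infima by $O(\eta n)$. The net has at most $(1+2M/\eta)^{Nk}$ points. For a large fixed $\beta$, the minimum over it is therefore within $\eta n$ of
$$-\beta^{-1}\log\sum_T\exp\Big\{-\beta\sum_i\ell(T'x_i,Q_i)\Big\}.$$
Replace $x_i$ by $\tilde x_i$ one row at a time. Row $i$ enters only through $-\beta^{-1}\log\int e^{-\beta\ell(T'x_i,Q_i)}\,\pi(dT)$, where the probability measure $\pi$ depends on the other rows. Approximate the logarithm uniformly on $[e^{-\beta},1]$ by a polynomial. The $r$th power of the integral is an average of functions of the kind just treated. Each replacement thus changes the expectation by $o(1)$. Sum over the rows and let $\eta\to0$. ∎

## 4. Singularity Above the Threshold

**Theorem 4.1.** *Under (A), if $\alpha>k$, then $\Delta\ge k$ w.h.p.*

*Proof.* It suffices to show that for $1<\alpha<\infty$,
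$$0\in D_1+\dots+D_p\quad\text{w.h.p.}\tag{3}$$
Indeed, the spectral bounds pass to principal submatrices. Apply (3) to $k$ disjoint groups of $\lfloor\alpha_1n/\log n\rfloor$ variables, where $1<\alpha_1<\alpha/k$. This produces a $Z\in D$ with $k$ independent null vectors.

*Step 1: monotone step functions.* Fix an even $m\ge36$, to be chosen below. Let $q$ range over the integer powers of $m+1$ in $[(\log n)/n,\,1/\log n]$. The *block* of scale $q$ consists of the cells $(lq,(l+1)q]$, $l=1,\dots,m$. Add the end cell $(0,q_{\min}]$, reflect all cells about $1/2$, and attach a copy of the system to each variable. There are $(2\alpha+o(1))n/\log(m+1)$ blocks, so $N=O(n)$. Reverse the sign of $x^a$ for the cells below $1/2$, which does not affect Lemma 3.1. Let $A$ and $\tilde A$ have rows $x_i$ and $\tilde x_i$.

Let $\Theta$ be the compact convex set of vectors $\theta$ such that $\sqrt n\,\theta$ equals $3$ on end cells and, on each block, has entries
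$$(4-l/m)/\sqrt m+y_l,\qquad1\ge y_1\ge\dots\ge y_m\ge0.$$
On $\Theta$ we have $\|\theta\|\asymp1$ and $|\theta_a|/\sqrt{q_a}\le3/\sqrt{\log n}$.

Put $\rho=m^{-3/2}/2$, and perturb each entry of $\sqrt n\,\theta$ by at most $\rho$. The entries of each block remain nonincreasing and lie in $[2/\sqrt m,2]$. Consecutive scales have ratio $m+1$, so the heights $\theta_a/\sqrt{q_a}$ still decrease from each end of $(0,1)$ toward the middle. Each variable therefore contributes a nondecreasing function. Since constant vectors belong to every closure $\bar D_j$,
$$A(\theta+d)\in\bar D_1+\dots+\bar D_p\qquad\text{for }\theta\in\Theta,\ \|d\|_\infty\le\rho/\sqrt n.\tag{4}$$

*Step 2: the Gaussian problem.* Let $y^*$ be the projection of $\xi\sim\mathrm N_m(0,I)$ on $\{y_1\ge\dots\ge y_m\ge0\}$. On each of its positive level sets, $y^*$ equals the average of $\xi$. The min–max formula for isotonic regression gives $y_l^*\le\max_{r\ge l}|\xi_1+\dots+\xi_r|/r$. Hence $\mathrm E(y_l^*)^4\le K/l^2$ by Doob's inequality for reverse martingales. With $y_l=y_l^*\wedge1$, (G4) gives
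$$\mathrm E\langle\xi,y\rangle=\mathrm E\langle y^*,y\rangle\ge\mathrm E\|y^*\|^2-\sum_l\mathrm E(y_l^*)^4\ge\tfrac12\log m-K,\qquad\mathrm E\|y\|^2\le\tfrac12\log m+1,$$
where $K$ is absolute. The deterministic part of a block has norm at most $4$.

Apply this construction to each block of $\xi\sim\mathrm N_N(0,I)$ to obtain $\theta(\xi)\in\Theta$. By the law of large numbers, $\langle\xi,\theta(\xi)\rangle/(\sqrt n\|\theta(\xi)\|)$ converges in probability to a constant. As $m\to\infty$, this constant is at least $\sqrt\alpha-o(1)$. Fix $m$ so large that it exceeds $1$ and that $\alpha m>4\Lambda\log(m+1)$.

By (G5), $\min_{\|w\|=1}\max_{\theta\in\Theta}\{w'\tilde A\theta+z\|\theta\|\}$ is stochastically at least $\langle\xi,\theta(\xi)\rangle-\|g\|\|\theta(\xi)\|$, where $g\sim\mathrm N_n(0,I)$. The latter tends to infinity in probability, while $z\|\theta\|=O_P(1)$. So w.h.p. no hyperplane separates $0$ from $\tilde A\Theta$, and $0\in\tilde A\Theta$.

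*Step 3: an approximate solution.* Let $\ell(t)=t^2/(1+t^2)$, let $\hat\theta$ minimize $\sum_i\ell(\langle\theta,x_i\rangle)$ over $\Theta$, and put $r=A\hat\theta$. Step 2 and Lemma 3.1 give $\mathrm E\sum_i\ell(r_i)=o(n)$.

Let $\hat\theta^{(i)}$ minimize the sum without its $i$th term, so that it is independent of $x_i$. Comparing the two minimizations gives $|r_i|\le|\langle\hat\theta^{(i)},x_i\rangle|$. For fixed $\theta\in\Theta$ and large $n$, (G2) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$ give $\mathrm Ee^{\pm\langle\theta,x\rangle}\le e^{\Lambda\|\theta\|^2}$. Thus $\mathrm Er_i^4\le K$. Since $t^2\le(1+B)\ell(t)+t^4/B$ for every $B>0$,
$$\|r\|=o_P(\sqrt n),\qquad\|r\|_4=O_P(n^{1/4}).\tag{5}$$

*Step 4: a separating vector must be spread out.* If $0\notin\sum_jD_j$, there is $w\ne0$ with $\langle w,y\rangle\le0$ for all $y\in\sum_j\bar D_j$. Applying this to the columns of $\mathbf Y$ and to (4) gives
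$$\mathbf Y'w\le0\ \text{ coordinatewise},\qquad\rho\|A'w\|_1\le\sqrt n\,|\langle w,r\rangle|.\tag{6}$$
In the manner of Rudelson and Vershynin (2008), write $w=v+u$, where $v$ retains the $s=\lceil n^{0.9}\rceil$ coordinates of largest absolute value.

For a fixed unit vector $v$, we have $\mathbf Y'v\sim\mathrm N_p(0,C_0)$. The norm of its positive part has mean at least $\sqrt{p/(2\pi)}$, and so is below $\sqrt p/3$ with probability at most $e^{-p/K}$. The unit vectors with at most $s$ nonzero coordinates have a $1/n$-net of size $e^{O(s\log n)}=e^{o(p)}$. Also $\|\mathbf Y\|_{\rm op}\le2\sqrt{\Lambda n}$ w.h.p. Hence w.h.p. $\|(\mathbf Y'v)_+\|\ge\sqrt p\,\|v\|/4$ for all $v$ with at most $s$ nonzero coordinates.

By (6), $\|(\mathbf Y'v)_+\|\le\|\mathbf Y'u\|\le2\sqrt{\Lambda n}\,\|u\|$. We may therefore normalize $w$ so that
$$\|u\|=1,\qquad\|v\|\le K\sqrt{\log n},\qquad\|u\|_\infty\le\|v\|/\sqrt s\le n^{-0.4}.\tag{7}$$
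By (5), $|\langle w,r\rangle|\le\|r\|+\|v\|s^{1/4}\|r\|_4=o_P(\sqrt n)$, uniformly over such $w$. So (6) forces $\|A'w\|_1=o_P(n)$.

*Step 5: no such vector exists.* Pair up the cells within each block of scale $q\ge n^{-1/2}$. The number $N_1$ of pairs satisfies $N_1/n\to\alpha m/(2\log(m+1))>2\Lambda$. Let the columns of $\hat A$ be the differences of the paired columns of $A$. Then $\|\hat A'w\|_1\le\|A'w\|_1$. Chernoff's inequality gives $\|\hat A\|^2\le4nN_1$ w.h.p.

We use random rounding as in Livshyts (2021). Fix $0<\eta\le1/2$. Round the coordinates of $w$, independently and without bias, to adjacent multiples of $\eta/\sqrt n$. The result $\bar w=\bar v+\bar u$ satisfies $\mathrm E\|\hat A'(w-\bar w)\|^2\le\eta^2N_1$. Some outcome therefore has $\|\hat A'(w-\bar w)\|_1\le\eta N_1$. By (7), $1/2\le\|\bar u\|\le2$ and $\|\bar u\|_\infty\le2n^{-0.4}$. There are at most $(K/\eta)^ne^{o(n)}$ possible vectors $\bar w$, with $K$ absolute.

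Fix one such vector and a variable $j$. Condition on which pair, if any, contains each $U_{ij}$. The $N_1/p=O(\log n)$ coordinates of $\hat A'\bar w$ belonging to $j$ become independent weighted sums of random signs. In each sum, the part due to $\bar u$ is independent of the part due to $\bar v$, and has variance
$$q^{-1}\sum_i\bar u_i^2\,\mathbf 1\{U_{ij}\text{ is in the pair}\}.$$
This quantity has mean at least $1/2$ and summands at most $4n^{-0.3}$. It thus exceeds $1/4$ for all pairs, except with probability $\exp(-n^{0.3}/K)$. In that case the Berry–Esseen theorem shows that, for large $n$, each coordinate falls in any given interval of length $\eta$ with probability at most $\eta$.

Let $S_j$ be the sum of the absolute values of these coordinates. We conclude that $\mathrm Ee^{-S_j/\eta}\le(K\eta)^{N_1/p}$ for large $n$, with $K$ absolute. By (G2) and Markov's inequality, for small $\eta$,
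$$\Pr(\|\hat A'\bar w\|_1\le2\eta N_1)\le(e^2K\eta)^{N_1/\Lambda}\le(e^2K\eta)^{2n}.$$
For a small enough fixed $\eta$, the union bound over $\bar w$ tends to zero. Thus w.h.p. every $w$ satisfying (7) has $\|A'w\|_1\ge\eta N_1$. Together with Step 4, this proves (3). ∎

## 5. Exclusion of Singularity Below the Threshold

In this section $\alpha<k$, and the constants $K$ depend only on $k$ and $\Lambda$. We first treat transformations with bounded second moments and then reduce the general case to them.

### 5.1. Transformations with Bounded Second Moments

Let $\nu$ be the power of $2$ in $[1/n,2/n)$. Let $\mathcal F_M$ be the class of functions
$$F(u)=c+\sum_jv_j\Big\{f_j(u_j)-\int f_j\Big\}\in\mathbb R^k,\qquad\|c\|\le M,\quad\|v_j\|=1,\quad\sum_j\int f_j^2\le M^2.$$
Here each $f_j$ is continuous and nondecreasing on $[0,1]$, vanishes at $1/2$, and is constant on $[0,\nu]$ and on $[1-\nu,1]$.

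For an integer $m$, cut each dyadic band $(t,2t]$, $\nu\le t\le1/4$, into $m$ equal cells. Add the end cell $(0,\nu]$, reflect about $1/2$, and attach a copy to each variable. On each cell, let $f_j^\circ$ equal the value of $f_j$ at the endpoint nearer to $1/2$. Define $F^\circ$ by using $f_j^\circ$ in place of $f_j$.

**Lemma 5.1.** *For fixed $m$,*
$$\sup_{\mathcal F_M}\mathrm E\|(F-F^\circ)(U)\|+\mathrm E\sup_{\mathcal F_M}\frac1n\sum_i\|(F-F^\circ)(U_i)\|\le KM\{m^{-1/4}+o(1)\}.\tag{8}$$
*Moreover, $\mathrm E\sup_{\mathcal F_M}n^{-1}\sum_i\|F(U_i)\|\le KM$ for large $n$.*

*Proof.* We may treat the $k$ coordinates and the two halves of $[0,1]$ separately. On the left half put $\phi_j=-f_j$, extended by zero to the right. Then $\phi_j((1+1/m)u)\le\phi_j^\circ(u)\le\phi_j(u)$, so
$$\int(\phi_j-\phi_j^\circ)^2\le\int\phi_j^2-\int(\phi_j^\circ)^2\le m^{-1}\int\phi_j^2.$$
With (G1), this bounds the first term of (8).

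Write $\phi_j(u)=\int\mathbf 1\{u\le y\}\,\omega_j(dy)$ for a measure $\omega_j$ on $(\nu,1/2]$. Then $\phi_j^\circ(u)=\int\mathbf 1\{u\le y^-\}\,\omega_j(dy)$, where $y^-$ is the largest cell endpoint not exceeding $y$. The masses $\omega_{jt}=\omega_j((t,2t])$ satisfy $\sum_tt\omega_{jt}^2\le2\int\phi_j^2$, because $\phi_j\ge\omega_{jt}$ on $(t/2,t]$. Put
$$\mathbb G_j(y)=\sum_i\varepsilon_i(\mathbf 1\{U_{ij}\le y\}-y),\qquad G_{jt}=\sup_{t<y\le2t}|\mathbb G_j(y)-\mathbb G_j(y^-)|.$$
Apply Doob's inequality in each of the $m$ cells of a band, conditionally on the data, and add the bounds. This gives $\mathrm EG_{jt}^4\le K\{(nt)^2/m+nt\}$. Hence
$$\sum_{j,t}\mathrm EG_{jt}^2/t\le Knp(m^{-1/2}\log n+1)\le Kn^2\{m^{-1/2}+o(1)\}.$$
The signed sum in (1) is at most $\sum_{j,t}\omega_{jt}G_{jt}$, so Cauchy–Schwarz proves (8). The last assertion follows from (8) with $m=1$ and from (2). ∎

A *tail set* is a set $(0,a]\cup[1-b,1)$, where each of $a,b$ is zero or a power of $2$ in $[\nu,1/2]$. There are $e^{O(p\log\log n)}=e^{o(n)}$ choices of tail sets $J_1,\dots,J_p$. We write $|J_j|$ for length and put $\chi(u)=\mathbf 1\{u_j\notin J_j\text{ for all }j\}$.

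**Proposition 5.2.** *Fix $M$ and $0<\epsilon\le1/4$ with $\alpha<(1-\epsilon)k$. There is $\gamma>0$ such that w.h.p.*
$$\sum_i\chi(U_i)\,(\|F(U_i)\|\wedge1)\ge\gamma n$$
*simultaneously for all $F\in\mathcal F_M$ and all tail sets satisfying*
$$\sum_j|J_j|\le\epsilon/2,\qquad\inf_{\|z\|=\sqrt k}\mathrm E[\chi(U)(\langle z,F(U)\rangle^2\wedge1)]\ge\epsilon/2.\tag{9}$$

*Proof. Step 1: discretization.* Fix a large $m$ and write $F^\circ=c+\sum_av_{j(a)}\theta_ax^a$, where $\|\theta\|\le M$. Call a cell *exceptional* if
$$I_a\subset J_{j(a)},\quad\text{or}\quad q_a\notin[(\log n)^2/n,\ 1/\log n],\quad\text{or}\quad\theta_a^2>(\log n)/n.$$
The three kinds number $O(p\log(2+n/p))$, $O(p\log\log n)$ and $O(n/\log n)$, the first by concavity of the logarithm. All three counts are $o(n)$. The remaining cells of a variable have total length $O(1/\log n)$, and on them $|\theta_a|/\sqrt{q_a}\le1/\sqrt{\log n}$.

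Round $c$, each $v_j$, and the vector of exceptional coefficients to $\eta$-nets of the corresponding balls and spheres. By (2), for small $\eta=\eta(m,M)$ the resulting function $F^*$ satisfies (8) in place of $F^\circ$. Call the tail sets, the set of exceptional cells and the rounded values a *configuration*. There are $e^{o(n)}$ configurations.

Within a configuration,
$$F^*=Q+\sum_jv_j\langle\theta_j,x^{(j)}\rangle.$$
Here $Q$ is fixed, and $\theta_j$ and $x^{(j)}$ are indexed by the nonexceptional cells of variable $j$. Let $\mathcal K_j$ be the cone of vectors $\theta_j$ for which $\theta_a/\sqrt{q_a}$ is nondecreasing from left to right. Put $\Gamma_\theta=\sum_j\|\theta_j\|^2v_jv_j'$. Let $\Theta$ be the compact set of $\theta\in\prod_j\mathcal K_j$ with $\|\theta\|\le M$, $\|\theta\|_\infty^2\le(\log n)/n$ and
$$\mathrm E[\chi\,(\langle z,Q\rangle^2\wedge1)]+\Lambda z'\Gamma_\theta z\ge\epsilon/8\qquad\text{for }\|z\|=\sqrt k.\tag{10}$$
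For large $m$, the coefficients of $F^*$ belong to $\Theta$. This follows from (8), (9), (G1) and the inequality $(a+b)^2\wedge1\le2(a^2\wedge1)+2b^2$. We discard configurations with empty $\Theta$.

Let $\mathcal L=\min_\Theta\sum_i\chi(U_i)(\|F^*(U_i)\|\wedge1)$. Let $\tilde{\mathcal L}$ be the same minimum with the nonexceptional coordinates of $x_i$ replaced by independent standard normal variables. We claim that, for some $\tau>0$ not depending on $m$,
$$\Pr(\tilde{\mathcal L}\ge\tau^2n)\to1\quad\text{uniformly over configurations}.\tag{11}$$

Granting this, apply Lemma 3.1 with the count $Q^0=\sum_j\mathbf 1\{U^j\in J_j\}$ appended to $Q$, noting that $\chi=(1-|Q^0|)_+$. It gives $\mathrm E\mathcal L\ge(\tau^2-o(1))n$. One row changes $\mathcal L$ by at most $1$. By the bounded differences inequality, w.h.p. $\mathcal L\ge\tau^2n/2$ for all configurations at once. By (8) and Markov's inequality, the conclusion with $\gamma=\tau^2/4$ then fails with probability at most $KMm^{-1/4}/\tau^2+o(1)$. Since $m$ can be arbitrarily large, only (11) remains.

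*Step 2: proof of (11).* We use two properties of the data. First, $\sum_i\chi(U_i)\ge(1-2\epsilon/3)n$. Second, the expectation in (10) is within $\epsilon/32$ of its sample version for all $\|z\|=\sqrt k$. Both hold w.h.p., uniformly over configurations, by Chebyshev's inequality and a finite net for $z$, since $\mathrm E\|Q\|^2$ is bounded. Condition on such data.

Let $S$ be obtained by removing at most $\tau n$ indices from $\{i:\chi(U_i)=1\}$, where $\tau\le\epsilon/32$. Let $Q_S$ have rows $Q_i$, $i\in S$. Then $|S|\ge(1-\epsilon)n$, and (10) gives
$$Q_S'Q_S+|S|\Gamma_\theta\succeq c_0nI\quad\text{on }\Theta,\qquad c_0=\epsilon/(32\Lambda k).\tag{12}$$
Let $\tilde A_j$ hold the Gaussian coordinates of variable $j$ in the rows $S$, and put
$$\Xi_S=\min_{\theta\in\Theta}\Big\|Q_S+\sum_j\tilde A_j\theta_jv_j'\Big\|.$$
Write the norm as a maximum over $|S|\times k$ matrices $W$ with $\|W\|\le1$, and apply (G5) with $w_j=Wv_j$. This gives
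$$\mathrm E\,\Xi_S+M\sqrt p\ \ge\ \mathrm E\min_{\theta}\max_{W}\Big\{\langle W,P_\theta\rangle+\sum_j\|Wv_j\|\langle\xi_j,\theta_j\rangle\Big\},\tag{13}$$
where $P_\theta=Q_S+\sum_j\|\theta_j\|g_jv_j'$. The min–max is nonnegative, since $W=0$ is allowed.

Form a matrix from an orthonormal basis of the column space of $Q_S$ and the vectors $g_j/\sqrt{|S|}$. Since $p=o(n)$, all its singular values are $1+o_P(1)$. Thus w.h.p., for all $\theta$,
$$P_\theta'P_\theta\succeq(1-o(1))(Q_S'Q_S+|S|\Gamma_\theta).$$
On this event, by (12), the matrix $W_0=P_\theta(P_\theta'P_\theta)^{-1}$ satisfies
$$\langle W_0,P_\theta\rangle=k,\qquad\|W_0\|^2\le\frac{2k}{c_0n},\qquad\sum_j\|\theta_j\|^2\|W_0v_j\|^2=\operatorname{tr}\{(P_\theta'P_\theta)^{-1}\Gamma_\theta\}\le\frac{k+o(1)}{|S|}.$$

Next, $\langle\xi_j,\theta_j\rangle\ge-d_j\|\theta_j\|$, where $d_j$ is the norm of the projection of $-\xi_j$ on $\mathcal K_j$. All cell lengths are multiples of $\nu/m$. Subdividing the cells therefore embeds $\mathcal K_j$ isometrically in a monotone cone of dimension at most $mn$. By (G4), $\sum_j\mathrm Ed_j^2\le(\alpha+o(1))n$. Take $W=\{c_0n/(2k)\}^{1/2}W_0$ in (13) and use Cauchy–Schwarz:
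$$\mathrm E\,\Xi_S\ge\sqrt{\frac{c_0n}{2k}}\left\{k-\sqrt{\frac{k\alpha}{1-\epsilon}}-o(1)\right\}\ge2c_1\sqrt n.$$
Here $c_1>0$ depends only on $\epsilon,\alpha,k,\Lambda$.

The variable $\Xi_S$ is $M$-Lipschitz in the Gaussian entries, so $\Pr(\Xi_S\le c_1\sqrt n)\le e^{-c_1^2n/(2M^2)}$. Choose $\tau<c_1$ so small that there are at most $e^{c_1^2n/(4M^2)}$ sets $S$. Then w.h.p. $\Xi_S>c_1\sqrt n$ for all $S$. On the other hand, if $\tilde{\mathcal L}<\tau^2n$, then at most $\tau n$ terms of the minimizing sum exceed $\tau$. Removing them gives an $S$ with $\Xi_S\le\tau\sqrt n$. This proves (11). ∎

### 5.2. Arbitrary Transformations

**Theorem 5.3.** *Under (A), let $\alpha<k$ and $t_n=o(n)$. Then w.h.p. every $Z\in D$ has rank greater than $p-k$, even after any $t_n$ or fewer of its rows are deleted.*

*Proof.* We use a small $\epsilon>0$ depending only on $\alpha,k,\Lambda$. Suppose that the conclusion fails. Then there are $Z\in D$ and vectors $v_j$ spanning $\mathbb R^k$ such that $\sum_jZ_{ij}v_j=0$ for all but $t_n$ rows. Interpolate each column by a continuous strictly increasing function of $U_{ij}$. This gives a function
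$$F(u)=c+\sum_jv_jf_j(u_j),\qquad f_j(1/2)=0,$$
which vanishes at all but $t_n$ sample points. Expectations involving $F$ will be over $U$, with $F$ held fixed.

*Step 1: normalization.* For $z\ne0$, the variable $\langle z,F(U)\rangle$ has no atoms. Hence $\{z:\mathrm E[\langle z,F\rangle^2\wedge1]\le\epsilon\}$ is a compact neighborhood of $0$. Choose $k$ of its points with maximal absolute determinant, and use them as the coordinate functionals of $F$. In the new coordinates the set lies in $[-1,1]^k$, by Cramer's rule. Thus
$$\mathrm E[F_l^2\wedge1]\le\epsilon\quad(l\le k),\qquad\mathrm E[\langle z,F\rangle^2\wedge1]\ge\epsilon\quad(\|z\|=\sqrt k).\tag{14}$$
Absorb the lengths of the $v_j$ into the $f_j$, so that the $v_j$ are unit vectors and the $f_j$ are nondecreasing.

*Step 2: the size of the components.* Fix $l\le k$ and $t\in[0,1]$. Put $\phi_j=v_{jl}f_j(U^j)$ and $V=\sum_j\operatorname{Var}_\mu e^{\mathrm it\phi_j}$. Conditional independence gives $|\mathrm E_\mu e^{\mathrm itF_l}|\le e^{-V/2}$. The summands of $V$ lie in $[0,1]$, so (G1) gives $\operatorname{Var}V\le2\Lambda\,\mathrm EV$. By (14) and Cauchy–Schwarz,
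$$2\epsilon\ge1-|\mathrm Ee^{\mathrm itF_l}|\ge\mathrm E\frac V{2+V}\ge\frac{\mathrm EV}{2+2\Lambda+\mathrm EV}.$$
Hence $\mathrm EV\le K\epsilon$. By (G3), $\sum_j\mathrm E[1-\cos t(\phi_j-\phi_j^*)]\le K\epsilon$, where $\phi_j^*$ is an independent copy of $\phi_j$.

Integrate over $t$, using $1-(\sin y)/y\ge(y^2\wedge1)/7$. Since $0$ is a median of $\phi_j$, we have $\mathrm E[(\phi_j-\phi_j^*)^2\wedge1]\ge\frac12\mathrm E[\phi_j^2\wedge1]$. Summing over $l$ gives
$$\sum_j\mathrm E[f_j^2\wedge1]\le K\epsilon.\tag{15}$$

For $B\ge1$, define $f_j^B$ by truncating the argument of $f_j$ to $[\nu,1-\nu]$ and its value to $[-B,B]$. Put $F^B=c+\sum_jv_jf_j^B$. For small $\epsilon$ and large $n$, (14) and (15) give $\sum_j\mathrm E(f_j^B)^2\le B^2$ and $\Pr(\|F^B\|\le\sqrt k)\ge1/2$. By (G1) and Chebyshev's inequality, $\|\mathrm EF^B\|\le KB$. Thus $F^B\in\mathcal F_{KB}$.

*Step 3: large values cannot cancel.* Let $N_B=\sum_j\Pr(|f_j|>B)$, with $B>1$. Let $J_j^+$ be the smallest tail set containing $\{|f_j|>1\}$ and both end cells. Let $J_j^-$ be the largest tail set contained in $\{|f_j|>B\}$. By (15), and since $p\nu\to0$,
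$$\sum_j|J_j^+|\le K\epsilon,\qquad\sum_j|J_j^-|\ge N_B/2-o(1).$$
By (G1) and (G3),
$$\sum_{j\ne h}\Pr(U^j\in J_j^+,\,U^h\in J_h^+)\le\mathrm E\Big\{\sum_j\Pr\nolimits_\mu(U^j\in J_j^+)\Big\}^2\le K\epsilon^{1+\kappa/2}.$$
Let $\mathcal E$ be the set of $u$ such that, for some $j$, $u_j\in J_j^-$ and $u_h\notin J_h^+$ for all $h\ne j$. It follows that
$$\Pr(U\in\mathcal E)\ge N_B/2-K\epsilon^{1+\kappa/2}-o(1).$$

There are only $e^{o(n)}$ possible sets $\mathcal E$. By Hoeffding's inequality, w.h.p. their sample frequencies are all within $o(1)$ of their probabilities. At a point of $\mathcal E$ where $F$ vanishes, $F$ and $F^1$ differ in just one component, and so $\|F^1\|\ge B-1$.

Fix $\delta>0$. By Lemma 5.1, outside an event of probability $\delta$, the sample mean of the norm is at most $K/\delta$ throughout the class containing $F^1$. Therefore, outside an event of probability $\delta+o(1)$,
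$$N_B\le K\epsilon^{1+\kappa/2}+\frac K{\delta(B-1)}+o(1).$$
Our choice of $\epsilon$ makes the first term less than $\epsilon/10$. For a large fixed $B=B(\epsilon,\delta)$, we get $N_B\le\epsilon/5$.

*Step 4: conclusion.* Let $J_j$ be the smallest tail set containing $\{|f_j|>B\}$ and both end cells. Then $\sum_j|J_j|\le2N_B+o(1)\le\epsilon/2$ and $\chi F^B=\chi F$. By (14), $F^B$ satisfies (9). Yet $\chi F^B$ vanishes at all but $t_n=o(n)$ sample points. By Proposition 5.2, this has probability $o(1)$. The theorem thus fails with probability at most $\delta+o(1)$, and $\delta$ is arbitrary. ∎

Theorems 4.1 and 5.3 together give the main result.

**Corollary 5.4.** *Under (A), if $\alpha$ is finite and is not a positive integer, then $\Pr(\Delta=\lfloor\alpha\rfloor)\to1$.*

The limit involves neither the graph nor $\Lambda$, and no sparsity is assumed. When $\alpha$ is a positive integer, the two theorems give $\Delta\in\{\alpha-1,\alpha\}$ w.h.p. We have not determined the width of these transitions.

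## 6. Posterior Moments and Propriety

The freedom to delete rows in Theorem 5.3 forces the likelihood to vanish to a high order. Let $\mathrm{eig}_k(C)$ be the $k$th smallest eigenvalue of $C$.

**Theorem 6.1.** *Under (A), let $\alpha<k\le p$, and let $t_n=o(n)$ be positive integers. Then w.h.p., for all correlation matrices $C$,*
$$L(C)\le\{4n^2p\ \mathrm{eig}_k(C)^{1/3}\}^{t_n}.$$

*Proof.* Work on the event of Theorem 5.3 with $2t_n$ deleted rows. If $\mathrm{eig}_k(C)=0$, then $L(C)=0$. Otherwise put $a=\mathrm{eig}_k(C)^{1/3}$, and let the columns of $V$ be orthonormal eigenvectors for the $k$ smallest eigenvalues.

Let $Z$ have independent $\mathrm N_p(0,C)$ rows $Z_i$, and put $e_i=\|V'Z_i\|$. The matrix $Z-ZVV'$ has rank at most $p-k$. Its entries in row $i$ differ from those of $Z$ by at most $e_i$. Call rows $i,h$ *close* if $|Z_{ij}-Z_{hj}|\le e_i+e_h$ for some $j$. Since $\mathrm Ee_i^2\le ka^3$, this has probability at most
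$$2\Pr(e_i>a)+p\Pr(|\mathrm N(0,2)|\le2a)\le2ka+2pa\le4pa.$$

Suppose that $Z\in D$ and that a maximal family of disjoint close pairs has fewer than $t_n$ members. Delete these rows. What remains of $Z-ZVV'$ has the observed orderings, so it extends to an element of $D$. This contradicts Theorem 5.3. Hence $Z\in D$ requires $t_n$ disjoint close pairs. Disjoint pairs are independent, and there are at most $n^{2t_n}$ such families. ∎

The converse holds at every sample size.

**Theorem 6.2.** *Suppose that $\Delta\ge1$. Under the horseshoe prior of Section 2.2, $\mathrm E(|\psi_{jh}|^{1/2}\mid\mathbf R)=\infty$ for all $j,h$. Under the prior $(\det C)^{-1}dC$, the posterior is improper.*

*Proof.* Take $Z\in D$ and $a\ne0$ with $Za=0$. The set $\sum_{j:a_j\ne0}a_jD_j$ is an open cone containing $0$, so it equals $\mathbb R^n$. Hence $\sum_js_jD_j=\mathbb R^n$ for some signs $s_j=\pm1$. Reversing all of them if necessary, take $s_1=1$.

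With positive prior probability, $\zeta_{j1}$ has sign $s_j$ for every $j\ge2$. On this event, fix all parameters except $\lambda_1$. The law of $(Y_2,\dots,Y_p)$ does not involve $\lambda_1$, and
$$Y_1/\sigma_1=-\lambda_1\sum_{j\ge2}\zeta_{j1}Y_j+\mathrm N(0,1).$$
As $\lambda_1\to\infty$, $C$ therefore tends to a matrix $C_\infty$ of corank one, whose null vector has signs $s_j$. Since the $D_j$ are cones, $L(C)\to L(C_\infty)>0$.

In the same limit, $\Sigma_{11}/\lambda_1^2$ tends to a positive number, and the other $\Sigma_{jj}$ are constant. Also, for $j,h\ge2$,
$$\Omega_{11}=\sigma_1^{-2},\qquad\Omega_{1j}=\lambda_1\zeta_{j1}/\sigma_1,\qquad\Omega_{jh}=\lambda_1^2\zeta_{j1}\zeta_{h1}+O(1).$$
So every entry of $\Psi/\lambda_1^2$ has a nonzero limit. The half-Cauchy law has infinite mean, and Tonelli's theorem gives the first assertion.

For the second, use polar coordinates about the identity: $C=(1-t)C^*+tI$, with $C^*$ a singular correlation matrix. Here $\det C=O(t)$. By continuity, $L$ is bounded below for small $t$ and for $C^*$ in a relatively open set. The integral in $t$ therefore diverges at $0$. ∎

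**Corollary 6.3.** *Assume (A), and let $0<r_n=o(n)$. The following hold w.h.p.*

1. *If $\alpha<1$, then $\mathrm E(\|\Psi\|^{r_n}\mid\mathbf R)<\infty$ under every proper prior on positive definite correlation matrices. The prior $(\det C)^{-1}dC$ gives a proper posterior.*
2. *If $\alpha>1$, then no entry of $\Psi$ has a posterior mean under the horseshoe prior. The prior $(\det C)^{-1}dC$ gives an improper posterior.*
3. *If $\alpha<\infty$, then under every proper prior, all but possibly the $\lfloor\alpha\rfloor$ largest eigenvalues of $\Psi$ have finite posterior moments of order $r_n$.*

*Proof.* Apply Theorem 6.1 with $k=\lfloor\alpha\rfloor+1$ and $t_n=3\lceil r_n+p\rceil=o(n)$. It shows that $L(C)\,\mathrm{eig}_k(C)^{-r}$ is bounded for $0\le r\le r_n+p$. The posterior normalizing constant is positive, since $L>0$ on positive definite matrices. This proves the third assertion. It also proves the first, because $\det C\ge\mathrm{eig}_1(C)^p$. The second follows from Theorems 4.1 and 6.2. ∎

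For comparison, suppose that the transformations are known and $p\le n$. The Gaussian likelihood then decays exponentially in $\|\Psi\|$, and all posterior moments are finite under any proper prior. For the existence of the Bayes estimate, using only the ranks thus costs a factor $(1+o(1))\log p$ in sample size.

## 7. Implications for Data Analysis

The gene expression data analyzed by Mulgrave and Ghosal (2018) have $n=60$ and $p=100$. Centering the columns of any $Z\in D$ shows that $\Delta\ge41$, so Theorem 6.2 applies exactly. Their simulations use $(n,p)=(50,25)$, $(100,50)$ and $(500,100)$. Although $p\le n/2$ in each case, the values of $(p\log n)/n$ are about $1.96$, $2.30$ and $1.24$. All exceed the asymptotic threshold, though our limit theorem does not settle these finite cases. For a given data set, $0\in\sum_jD_j$ can be checked by linear programming, and it certifies that the posterior mean does not exist.

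An infinite moment is compatible with a very small posterior probability of near singularity, so a finite Markov chain may show no sign of it. Posterior medians, means of partial correlations and edge inclusion probabilities always exist, and they remain available as summaries above the threshold.
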